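# Continuous Linear Scalarizations of Variable Domination Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** At each point, the nonlinear scalarization function of a variable domination structure is a maximum of positive linear functionals. We ask whether, for a continuous structure, such functionals can be chosen to depend weak\* continuously on the point. In a separable Banach space they can. We show that every nonseparable Hilbert space carries a continuous structure of pointed cones, with a common interior point, for which no continuous choice exists. The same holds in every Banach space whose dual contains an uncountable weak\* null family of unit vectors. Among reflexive spaces, the existence of continuous choices therefore characterizes separability. For arbitrary spaces this characterization is not provable in ZFC. Under Jensen's principle ♦ we construct a space of density $\aleph_1$ in which continuous choices always exist, while under the Proper Forcing Axiom there is no such space of density $\aleph_1$.

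**Mathematics Subject Classifications.** 90C29, 54C65, 46B26

**Key words:** continuous selection, nonseparable Banach space, scalarization method, variable domination structure

## 1. Introduction and Preliminaries

A vector optimization problem is usually reduced to a scalar one either by a positive linear functional or by the nonlinear function of Gerth and Weidner [6]. In a variable domination structure, the ordering cone changes from point to point (see [5, 18]). Chen and Yang [1] extended the nonlinear function to structures whose cones share an interior point. Chen, Yang and Yu [2] removed this restriction, gave conditions under which the resulting function $\xi(x,z)$ is continuous, and applied it to quasi-equilibrium problems.

Proposition 2.2 of [2] writes $\xi(x,\cdot)$ as a maximum of linear functionals, one point $x$ at a time. This suggests a question. *Is a continuous $\xi$ the upper envelope of linear scalarizations that are continuous in $x$? Does even one such scalarization exist?*

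For separable spaces the answer follows from Michael's selection theorem [10]. Selections with nonmetrizable range were studied by Corson and Lindenstrauss [3], and counterexamples for lower semi-continuous maps have long been known. Mägerl [9] showed that, when general domains are allowed, the selection property characterizes metrizability of a compact convex set. Sublinear operators that dominate no linear operator were found by Linke [8]. So the mere possibility of failure is not new. Here, however, the domain is metric and the set-valued map is both upper and lower semi-continuous. To our knowledge this case was undecided even for Hilbert spaces, and no nonseparable space with a positive answer was known.

In this paper we prove that the answer is negative in every nonseparable reflexive space, and also in $\ell_\infty$ and $L_\infty[0,1]$. In reflexive spaces the failure cannot be seen on any separable subset. We then prove that, under ♦, the answer is positive in a certain space of density $\aleph_1$. Under the Proper Forcing Axiom (PFA) it is negative in all spaces of that density.

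Let $X$ be a real Banach space and $T$ a metric space. The dual $X^*$ carries the weak\* topology unless the norm is mentioned. A *variable domination structure* is a map $C:T\to2^X$ such that each $C(t)\ne X$ is a closed convex cone with nonempty interior. In [2], $T=X$. Put $W(t)=X\setminus\operatorname{int}C(t)$.

DEFINITION 1.1. The structure $C$ is *continuous* if the graphs of $C$ and $W$ are closed in $T\times X$.

REMARK 1.1. This is the property used in the proof of [2, Theorem 2.1]. That theorem assumes upper semi-continuity in the sense of Berge, which is too strong when imposed on both maps. Indeed, for $e\in\operatorname{int}C(t_0)$ and $t$ near $t_0$ it gives $e+C(t_0)\subset C(t)\subset C(t_0)-e$. By scaling, $C(t)=C(t_0)$ (compare [5]).

For a continuous $C$, a partition of unity gives a continuous map $e:T\to X$ with $e(t)\in\operatorname{int}C(t)$. Fix such a map. Let $C^*(t)$ be the dual cone, and set
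$$\xi(t,z)=\inf\{\lambda\in R: z\in\lambda e(t)-C(t)\},\qquad B^*(t)=\{\phi\in C^*(t):\langle\phi,e(t)\rangle=1\}.$$
The set $B^*(t)$ is compact and convex, and by [2, Proposition 2.2],
$$\xi(t,z)=\max_{\phi\in B^*(t)}\langle\phi,z\rangle. \tag{1.1}$$

DEFINITION 1.2. A *linear scalarization* of $C$ is a continuous map $s:T\to X^*$ with $s(t)\in C^*(t)\setminus\{0\}$ for all $t$. It is *normalized* if $s(t)\in B^*(t)$ for all $t$.

DEFINITION 1.3 [7]. $X$ is *weakly Lindelöf determined* (WLD) if it has a linearly dense subset on which every $\phi\in X^*$ has countable support.

Separable, reflexive and weakly compactly generated spaces are WLD, and every WLD space has a Markushevich basis [7]. We use the following known results.

LEMMA 1.1.

(i) [10] *A lower semi-continuous map from a metric space to the nonempty closed convex subsets of a Fréchet space has a continuous selection through each point of its graph.*

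(ii) [4] *A continuous map from a closed subset of a metric space into a locally convex space has a continuous extension with values in the convex hull of its range.*

(iii) [17] *Infinite dimensional Banach spaces of the same density are homeomorphic.*

(iv) [12] *If $L$ is a scattered locally compact Hausdorff space, then $C_0(L)^*=\ell_1(L)$. In each compact subset of this dual, the points of weak\*-to-norm continuity of the identity are dense.*

(v) [16] *Under PFA, every Banach space of density $\aleph_1$ has a quotient with a Schauder basis of length $\omega_1$.*

Section 2 collects the positive results that follow from Michael's theorem. The counterexample is constructed in Section 3, and the nonseparable space with a positive answer in Section 4.

## 2. Continuous Linear Scalarizations

LEMMA 2.1. *Let $C$ be continuous. Then $\xi$ is continuous on $T\times X$, and*
$$B^*(t)=\{\phi\in X^*:\phi\leqslant\xi(t,\cdot)\}. \tag{2.1}$$
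*The map $B^*$ is locally norm bounded, has closed graph, and is lower semi-continuous.*

*Proof.* By [2, Proposition 2.3], $\xi(t,z)\leqslant r$ means $re(t)-z\in C(t)$, and $\xi(t,z)\geqslant r$ means $re(t)-z\in W(t)$. Both conditions are closed, so $\xi$ is continuous. Formula (2.1) follows from (1.1) by separation, and it shows that the graph is closed. Continuity of $\xi$ at $(t,0)$ gives local boundedness.

Suppose lower semi-continuity fails. Then there are $t_k\to t$, $\phi\in B^*(t)$, $z_1,\dots,z_m\in X$ and $\varepsilon>0$ such that each $B^*(t_k)$ misses
$$\{\psi:|\langle\psi-\phi,z_i\rangle|<\varepsilon,\ i\leqslant m\}.$$
Separation in $R^m$ gives vectors $y_k$ in the absolutely convex hull of the $z_i$ with $\xi(t_k,y_k)\leqslant\langle\phi,y_k\rangle-\varepsilon$. A convergent subsequence of $(y_k)$ contradicts (2.1). ∎

The next result combines Michael's theorem with a standard separable reduction. We include it to locate the difficulty.

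PROPOSITION 2.1. *Let $C$ be continuous. Suppose that $X$ is separable, or that $X$ is WLD and $T$ is separable. Then for any $t_0\in T$ and $\phi_0\in B^*(t_0)$ there is a normalized linear scalarization $s$ with $s(t_0)=\phi_0$. Hence $\xi(t,z)=\max_s\langle s(t),z\rangle$, where $s$ runs over the normalized linear scalarizations.*

*Proof.* We first find a countable set $\Lambda_0\subset X$ and a closed subspace $Z\subset X^*$ containing $\phi_0$ such that the restriction map $\pi:X^*\to R^{\Lambda_0}$ is injective on $Z$ and
$$\pi(B^*(t)\cap Z)=\pi(B^*(t)),\quad\forall t\in T. \tag{2.2}$$
If $X$ is separable, take $\Lambda_0$ dense and $Z=X^*$.

In the second case, let $\Lambda$ be a set as in Definition 1.3, and let $T_0\subset T$ be countable and dense. A recursion of length $\omega$ gives a countable set $\Lambda_0\subset\Lambda$ containing the support of $\phi_0$, and countable sets $E_t\subset B^*(t)$, $t\in T_0$, such that the members of $E_t$ are supported in $\Lambda_0$ and $\pi(E_t)$ is dense in $\pi(B^*(t))$. Put $Z=(\Lambda\setminus\Lambda_0)^\perp$. By compactness, (2.2) holds on $T_0$.

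Now let $\phi\in B^*(t)$ with $t$ arbitrary, and take $t_k\to t$ with $t_k\in T_0$. By lower semi-continuity there are $\phi_k\in B^*(t_k)\cap Z$ with $\pi\phi_k\to\pi\phi$. A cluster point of $(\phi_k)$ lies in $B^*(t)\cap Z$ and has image $\pi\phi$. This proves (2.2).

By Lemma 1.1(i), $\pi\circ B^*$ has a continuous selection through $(t_0,\pi\phi_0)$. By (2.2) it lifts to a map $s(t)\in B^*(t)\cap Z$. This map is locally bounded, and $\pi$ is a homeomorphism on bounded subsets of $Z$. Hence $s$ is continuous. ∎

## 3. A Structure without Linear Scalarization

DEFINITION 3.1. A *null family* in $X^*$ is a family $(\phi_\gamma)_{\gamma\in\Gamma}$ of norm one functionals such that $(\langle\phi_\gamma,z\rangle)_\gamma\in c_0(\Gamma)$ for every $z\in X$.

REMARK 3.1. The normalized functionals of a biorthogonal system with linearly dense vectors form a null family. A null family in the dual of a quotient of $X$ gives one in $X^*$. So there is an uncountable null family whenever $X$ is a nonseparable WLD space, or has a quotient with a Schauder basis of length $\omega_1$. This also covers $\ell_\infty$ and $L_\infty[0,1]$, which have a nonseparable Hilbert quotient [14].

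We first build a set-valued map in a model space. Fix $\Gamma\subset[0,1]$ of cardinality $\aleph_1$. Put $N_j=2^{j+4}$, so that $\sum_{j\geqslant1}2/N_j=1/8$. Let
$$P=\Big\{(p_{j,i})_{j\geqslant1,\,1\leqslant i\leqslant N_j}:\ p_{j,i}\geqslant0,\ \sum_i p_{j,i}\leqslant1\ \ \forall j\Big\},\qquad M=\{\mu\in[0,1]^\Gamma:\mu(\Gamma)\leqslant1\},$$
where $\mu(A)=\sum_{\gamma\in A}\mu_\gamma$. Both sets are convex and compact in the product topology. The unit vectors of $M$ are denoted by $\delta_\gamma$.

A *node* of height $n\geqslant0$ is a word
$$\sigma=\big(\alpha_0,(k_1,i_1,\alpha_1),\dots,(k_n,i_n,\alpha_n)\big),$$
where $\alpha_j\in\Gamma$, the $k_j$ are positive integers, and $1\leqslant i_j\leqslant N_j$. A *branch* is an infinite word of the same form. With such a word we associate
$$G_0=\Gamma,\qquad G_j=\{\gamma\in G_{j-1}:0<|\gamma-\alpha_{j-1}|<1/k_j\},\qquad q_l(p)=\sum_{j=1}^{l}p_{j,i_j}.$$
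A *leaf* consists of a node of height $n$ followed by a pair $(k_{n+1},\gamma)$, where $\gamma\in G_n$ and $0<|\gamma-\alpha_n|<1/k_{n+1}$. We put $G_{n+1}=\{\gamma\}$ for this leaf, and $G_{n+1}=\varnothing$ for a node of height $n$.

Let $\Omega$ be the set of nodes and leaves, and let $T$ consist of $\Omega$ and the branches. For $w\in\Omega$ put $\rho(w)=2^{-\sum k_j}$, the sum being over all $k_j$ occurring in $w$. Identify $t\in T$ with the vector of $\ell_1(\Omega)$ whose $w$-th coordinate is $\rho(w)$ if $w$ is an initial segment of $t$, and $0$ otherwise.

The set $T$ is closed in $\ell_1(\Omega)$. Indeed, the $w$-th coordinate of a limit point is $0$ or $\rho(w)$, and its support is a nonempty chain closed under initial segments. If $t$ properly extends a node $\sigma$ of height $n$, then
$$\rho(\sigma)2^{-k_{n+1}(t)}\leqslant\|t-\sigma\|_1\leqslant2\rho(\sigma)2^{-k_{n+1}(t)}. \tag{3.1}$$
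If $t_m\to t$, each finite initial segment of $t$ is eventually an initial segment of $t_m$. In particular, leaves are isolated.

Define $K(t)$ as the set of all $(p,\mu)\in P\times M$ such that
$$\mu(\Gamma\setminus G_{l+1})\leqslant q_l(p). \tag{3.2}$$
Here $0\leqslant l\leqslant n$ if $t$ is a node of height $n$ or a leaf attached to such a node, and $l\geqslant0$ is arbitrary if $t$ is a branch. For a leaf ending in $\gamma$ we require in addition
$$\mu_\gamma\geqslant1-q_n(p). \tag{3.3}$$
Each $K(t)$ is compact and convex. It projects onto $P$, as one sees by taking $\mu=\delta_\gamma$ for a leaf and $\mu=0$ otherwise.

Thus, while $q_n(p)$ is small, $\mu$ must be near $0$ at a node and near $\delta_\gamma$ at a leaf. One late block of $p$ can remove both restrictions, which makes $K$ continuous. A continuous selection, however, can be led along a branch on which $q_n$ stays small.

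LEMMA 3.1. *For every continuous $f:P\times M\to R$, the function $t\mapsto\max_{K(t)}f$ is continuous on $T$.*

*Proof.* Let $t_m\to t$ with $t_m\ne t$. It suffices to show that

(a) if $a_m\in K(t_m)$, every cluster point of $(a_m)$ lies in $K(t)$;

(b) every point of $K(t)$ is the limit of a sequence $a_m\in K(t_m)$.

Suppose first that $t$ is a node of height $n$. We may assume that every $t_m$ extends $t$. By (3.1), $k_{n+1}(t_m)\to\infty$, so each finite set $F\subset\Gamma$ is eventually disjoint from $G_{n+1}(t_m)$.

For $l<n$, the inequalities (3.2) are the same for $t_m$ and $t$. For $l=n$, they give $\mu(F)\leqslant q_n(p)$ at any cluster point $(p,\mu)$, for every finite $F$. Hence $\mu(\Gamma)\leqslant q_n(p)$, and (a) holds.

For (b), let $(p,\mu)\in K(t)$. Since $\mu(\Gamma)\leqslant q_n(p)\leqslant q_l(p)$ for $l\geqslant n$, this point satisfies all the inequalities (3.2) for $t_m$. If $t_m$ is not a leaf, take $a_m=(p,\mu)$. If $t_m$ is a leaf ending in $\gamma_m$, take
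$$a_m=\big(p,\ \mu+(1-\mu(\Gamma))\delta_{\gamma_m}\big).$$
The point $\gamma_m$ lies in every $G_l(t_m)$, so (3.2) is unaffected. Also (3.3) holds, because $1-\mu(\Gamma)\geqslant1-q_n(p)$. Finally, $\gamma_m\in G_{n+1}(t_m)$ eventually leaves each finite set, so $a_m\to(p,\mu)$.

Suppose now that $t$ is a branch. Then $t_m$ and $t$ share a node of height $n_m$, where $n_m\to\infty$. For $l<n_m$ they have the same inequalities (3.2), which gives (a).

For (b), let $(p,\mu)\in K(t)$. Obtain $p^m$ from $p$ by replacing the block $j=n_m$ with its $i_{n_m}$-th unit vector. For the word $t_m$ we have $q_l(p^m)=q_l(p)$ if $l<n_m$, and $q_l(p^m)\geqslant1$ if $l\geqslant n_m$. Hence $(p^m,\mu)\in K(t_m)$, and $p^m\to p$. ∎

The covering argument in the next proof is adapted from Scheepers' proof [15] of Telgársky's theorem on the Menger game.

LEMMA 3.2. *Let $(p(t),\mu(t))\in K(t)$ for all $t\in T$, where $p:T\to P$ is continuous. Then there are $\gamma\in\Gamma$ and sequences $(\sigma_n)$, $(\tau_n)$ with a common limit in $T$ such that*
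$$\|\mu(\tau_n)-\mu(\sigma_n)-\delta_\gamma\|_1\leqslant3/8,\quad\forall n.$$

*Proof.* For a node $\sigma$ of height $n$, put $Q(\sigma)=q_n(p(\sigma))$, and choose $i(\sigma)$ with $p_{n+1,i(\sigma)}(\sigma)\leqslant1/N_{n+1}$. By (3.1) and the continuity of $p$, there is $k(\sigma)$ such that
$$q_n(p(t))+p_{n+1,i(\sigma)}(t)\leqslant Q(\sigma)+2/N_{n+1} \tag{3.4}$$
for every proper extension $t$ of $\sigma$ with $k_{n+1}(t)=k(\sigma)$.

Define nodes $[\alpha_0,\dots,\alpha_n]$ recursively. Let $[\alpha_0]$ be the node $(\alpha_0)$. If $\sigma=[\alpha_0,\dots,\alpha_n]$, let $[\alpha_0,\dots,\alpha_{n+1}]$ be $\sigma$ followed by $(k(\sigma),i(\sigma),\alpha_{n+1})$. By (3.4) and induction,
$$Q([\alpha_0,\dots,\alpha_n])\leqslant\sum_{j=1}^n2/N_j. \tag{3.5}$$

For a finite, possibly empty, sequence $a$ in $\Gamma$, the sets
$$I(a,\alpha)=\{\gamma\in\Gamma:|\gamma-\alpha|<1/k([a,\alpha])\},\quad\alpha\in\Gamma,$$
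form an open cover of $\Gamma$. Countably many of them suffice. Closing off under these countable choices, we obtain a countable set $A\subset\Gamma$ such that, for each finite sequence $a$ in $A$, the sets $I(a,\alpha)$ with $\alpha\in A$ cover $\Gamma$.

Fix $\gamma\in\Gamma\setminus A$. Choose successively $\alpha_n\in A$ with $\gamma\in I((\alpha_0,\dots,\alpha_{n-1}),\alpha_n)$. The nodes $\sigma_n=[\alpha_0,\dots,\alpha_n]$ are the initial segments of a branch $b$. Since $\gamma\neq\alpha_n$ for all $n$, we have $\gamma\in G_n(b)$ for all $n$. Therefore $\sigma_n$ followed by $(k(\sigma_n),\gamma)$ is a leaf $\tau_n$. By (3.1), $\sigma_n\to b$ and $\tau_n\to b$.

By (3.2) and (3.5), $\|\mu(\sigma_n)\|_1\leqslant1/8$. By (3.3), (3.4) and (3.5), $\mu_\gamma(\tau_n)\geqslant7/8$, so $\|\mu(\tau_n)-\delta_\gamma\|_1\leqslant1/4$. ∎

THEOREM 3.1. *Suppose that $X^*$ contains an uncountable null family. Then there is a continuous variable domination structure $C:X\to2^X$ such that*

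(i) *every $C(x)$ is pointed;*

(ii) $\operatorname{int}\bigcap_{x\in X}C(x)\ne\varnothing$;

(iii) *$C$ has no linear scalarization.*

*Proof.* The space $X$ is nonseparable, since each vector is annihilated by all but countably many members of the family. Take a basic sequence in $X$ and label its terms $e$ and $x_{j,i}$ ($j\geqslant1$, $1\leqslant i\leqslant N_j$). Let $X_0$ be its closed span, and let $\psi_0,\psi_{j,i}\in X^*$ extend the coefficient functionals. After rescaling the $x_{j,i}$, we may assume $\sum\|\psi_{j,i}\|<\infty$.

All but countably many members of the null family vanish on $X_0$. Label $\aleph_1$ of those that do as $\phi_\gamma$, $\gamma\in\Gamma$. The affine map
$$J(p,\mu)=\psi_0+\sum_{j,i}p_{j,i}\psi_{j,i}+\sum_\gamma\mu_\gamma\phi_\gamma$$
is continuous from $P\times M$ to $X^*$, because each $\langle J(\cdot),z\rangle$ is a uniform limit of finite partial sums. Put
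$$D=\{\phi\in X_0^\perp:\|\phi\|\leqslant1/4\},\qquad B(t)=J(K(t))+D,\qquad h(t,z)=\max_{\phi\in B(t)}\langle\phi,z\rangle.$$
By Lemma 3.1, $h(\cdot,z)$ is continuous on $T$. Each $h(t,\cdot)$ is sublinear and satisfies, with a constant $c$ independent of $t$,
$$|h(t,z)|\leqslant c\|z\|,\qquad h(t,z+re)=h(t,z)+r,\qquad h(t,z)+h(t,-z)>0\ \text{ if }z\notin Re. \tag{3.6}$$
For $z\notin X_0$, the last inequality is due to the summand $D$. For $z\in X_0\setminus Re$, some $\langle\psi_{j,i},z\rangle$ is nonzero, and the inequality holds because $K(t)$ projects onto $P$.

By Lemma 1.1(iii), $\ell_1(\Omega)$ is homeomorphic to a closed subspace of $X$. We may thus regard $T$ as a closed subset of $X$. By Lemma 1.1(ii), the map $t\mapsto h(t,\cdot)\in R^X$ extends continuously to $X$, with values in the convex hull of its range. Sublinearity and (3.6) persist. The extension $h$ is continuous in the first variable and $c$-Lipschitz in the second, hence jointly continuous.

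Define
$$C(x)=\{z\in X:h(x,-z)\leqslant0\}.$$
By (3.6), $C(x)$ is a pointed closed convex cone containing the ball with centre $e$ and radius $1/c$, and its interior is $\{z:h(x,-z)<0\}$. Hence $C$ is continuous, and (i) and (ii) hold. With the constant direction $e$ we have $\xi=h$. Therefore $B^*(t)=B(t)$ for $t\in T$.

Suppose that $s$ is a linear scalarization. Dividing by the continuous positive function $\langle s(\cdot),e\rangle$, we may assume that it is normalized. For $t\in T$, write
$$s(t)=J(p(t),\mu(t))+d(t),\qquad(p(t),\mu(t))\in K(t),\quad d(t)\in D.$$
Then $p_{j,i}(t)=\langle s(t),x_{j,i}\rangle$, so $p$ is continuous. Take $\gamma$, $\sigma_n$ and $\tau_n$ from Lemma 3.2. We obtain
$$\|s(\tau_n)-s(\sigma_n)-\phi_\gamma\|\leqslant\sum_{j,i}|p_{j,i}(\tau_n)-p_{j,i}(\sigma_n)|\,\|\psi_{j,i}\|+\frac38+\frac12.$$
The sum tends to $0$, and $s(\tau_n)-s(\sigma_n)\to0$ in the weak\* topology. Since the norm is weak\* lower semi-continuous, $\|\phi_\gamma\|\leqslant7/8$. This contradicts $\|\phi_\gamma\|=1$. ∎

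Combining Theorem 3.1 with Proposition 2.1 and Remark 3.1 gives the following characterization.

COROLLARY 3.1. *For a WLD space $X$, in particular for a reflexive space, the following are equivalent.*

(i) *$X$ is separable.*

(ii) *For every continuous structure $C:X\to2^X$, the function $\xi$ is the pointwise maximum of the normalized linear scalarizations.*

(iii) *Every continuous structure $C:X\to2^X$ has a linear scalarization.*

REMARK 3.2. By (ii) of Theorem 3.1, the example already belongs to the setting of [1]. If $X$ is WLD, its restriction to any separable subset of $X$ has linear scalarizations, by Proposition 2.1.

REMARK 3.3. For $X=\ell_2(\omega_1)$, the map $B^*$ has weakly compact convex values in a fixed ball. It is upper and lower semi-continuous for the weak topology, and its domain is a complete metric space. Yet it has no weakly continuous selection.

## 4. A Nonseparable Space with Linear Scalarizations

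In this section we show that the hypothesis of Theorem 3.1 cannot be weakened to nonseparability in ZFC. The space is a variant of the constructions of Ostaszewski [13] and Kunen (see [7]).

A *pair* will mean a pair $(A,A')$ of disjoint finite subsets of $\omega_1$. A family of pairs is *cofinal in* a limit ordinal $\delta\leqslant\omega_1$ if all its members lie in $\delta$ and, for each $\beta<\delta$, some member has $A\cup A'\subset[\beta,\delta)$.

The principle ♦ provides families $\mathcal F_\delta$, $\delta<\omega_1$, with the following property. For every family $\mathcal F$ of pairs, $\mathcal F_\delta$ equals $\{(A,A')\in\mathcal F:A\cup A'\subset\delta\}$ for a stationary set of $\delta$.

LEMMA 4.1. *Assume ♦. There are a locally compact Hausdorff topology on $\omega_1$ and compact open sets $U_\alpha$, with $\alpha\in U_\alpha\subset[0,\alpha]$, having the following property. If $\mathcal F$ is cofinal in $\omega_1$, then for every sufficiently large $\alpha$ some $(A,A')\in\mathcal F$ satisfies $A\subset U_\alpha$ and $A'\cap U_\alpha=\varnothing$.*

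*Proof.* Call a limit ordinal $\delta$ *active* if $\mathcal F_\delta$ is cofinal in $\delta$. We define locally compact Hausdorff topologies on the countable ordinals $\alpha$, each an open subspace of the later ones, so that

(∗) for every active $\delta\leqslant\alpha$, each compact subset of $\alpha$ misses $A\cup A'$ for some $(A,A')\in\mathcal F_\delta$.

At a limit ordinal $\alpha$, take the union of the earlier spaces. Each compact set lies in an earlier space, so (∗) holds by induction for $\delta<\alpha$ and by cofinality for $\delta=\alpha$.

We now pass from $\alpha$ to $\alpha+1$. If no $\delta\leqslant\alpha$ is active, make $\alpha$ isolated and put $U_\alpha=\{\alpha\}$. Otherwise, list the families $\mathcal F_\delta$ with active $\delta\leqslant\alpha$ as $\mathcal G_1,\mathcal G_2,\dots$, repeating each infinitely often. The space $\alpha$ is countable, so it has a base of compact open sets.

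Put $H_0=\varnothing$. Given a compact open set $H_{n-1}$, use (∗) twice to choose $(A_n,A_n')$ and $(D_n,D_n')$ in $\mathcal G_n$ so that the four sets are pairwise disjoint and miss $H_{n-1}$. Choose a compact open set $V_n\supset A_n$ that misses $H_{n-1}\cup A_n'\cup D_n\cup D_n'$. Then choose a compact open set $H_n$ containing all these sets and the $n$-th point of a fixed enumeration of $\alpha$.

Let the sets $\{\alpha\}\cup\bigcup_{n\geqslant m}V_n$ be the basic neighborhoods of $\alpha$, and let $U_\alpha$ be the one with $m=1$. They are compact and open, and the new space is Hausdorff. By construction, $U_\alpha$ contains $A_n$ and misses $A_n'\cup D_n\cup D_n'$. A compact subset of $\alpha+1$ lies in $U_\alpha\cup H_{n-1}$ for all large $n$, and then it misses $D_n\cup D_n'$. This preserves (∗).

Finally, let $\mathcal F$ be cofinal in $\omega_1$. The limit ordinals $\delta$ in which the restriction of $\mathcal F$ is cofinal form a closed unbounded set. Hence $\mathcal F_\delta\subset\mathcal F$ for some active $\delta$. Every $\alpha\geqslant\delta$ has the required property. ∎

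Let $L$ be this space and let $X=C_0(L)$. The least point of a nonempty subset of $L$ is isolated in that subset, so $L$ is scattered and $X^*=\ell_1(\omega_1)$. The indicator functions $1_{U_\alpha}$ are at mutual distance $1$. Hence $X$ has density $\aleph_1$.

For $S\subset X^*$ and $z\in X$, write $\operatorname{osc}(z,S)=\sup_{\mu,\nu\in S}\langle\mu-\nu,z\rangle$. If compact sets $S_k$ decrease to a single point, then $\operatorname{osc}(z,S_k)\to0$ for every $z$.

LEMMA 4.2. *Let compact sets $S_k\subset X^*$ decrease to a single point, and let $\varepsilon>0$. Then there are $k$ and $\beta<\omega_1$ such that $|\mu|([\beta,\omega_1))\leqslant\varepsilon$ for all $\mu\in S_k$.*

*Proof.* Suppose not, and fix $k$. For every countable limit ordinal $\beta$, choose $\mu_\beta\in S_k$ with $|\mu_\beta|([\beta,\omega_1))>\varepsilon$. Approximate the restriction of $\mu_\beta$ to $[0,\beta)$, within $\varepsilon/10$ in norm, by a rational vector $r_\beta$ with finite support in $[0,\beta)$. By the pressing down lemma, $r_\beta$ is constant on an uncountable set $E$.

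For $\beta\in E$, take $\beta'\in E$ above $\beta$ and above the support of $\mu_\beta$. Put $\nu_\beta=\mu_{\beta'}-\mu_\beta$. Then
$$|\nu_\beta|([0,\beta))\leqslant\varepsilon/5,\qquad|\nu_\beta|([\beta,\omega_1))>\varepsilon.$$
So there is a finite set $F_\beta\subset[\beta,\omega_1)$ with $|\nu_\beta|(F_\beta)>\varepsilon$ and $|\nu_\beta|(\omega_1\setminus F_\beta)<\varepsilon/4$. Split $F_\beta$ by sign into $A_\beta$ and $A_\beta'$, so that $|\nu_\beta(A_\beta)|>\varepsilon/2$.

These pairs are cofinal in $\omega_1$. By Lemma 4.1, there is $\alpha_k<\omega_1$ such that for each $\alpha\geqslant\alpha_k$ some $\beta\in E$ has $U_\alpha\cap F_\beta=A_\beta$. Then $|\nu_\beta(U_\alpha)|>\varepsilon/4$. Taking $\alpha$ above all the $\alpha_k$, we get $\operatorname{osc}(1_{U_\alpha},S_k)>\varepsilon/4$ for every $k$, a contradiction. ∎

The next proof uses a tree of partitions of unity, as in Michael's method of inner approximations [11].

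THEOREM 4.1. *Assume ♦, and let $X=C_0(L)$, a space of density $\aleph_1$. Every continuous structure $C:T\to2^X$ over a metric space $T$ has normalized linear scalarizations $s$, and*
$$\xi(t,z)=\sup_s\,\langle s(t),z\rangle,\quad\forall(t,z)\in T\times X.$$

*Proof.* Call $(V,O)$ a *box* if $V\subset T$ and $O\subset X^*$ are nonempty open sets, $B^*$ is bounded on $V$, and $B^*(t)$ meets $O$ for every $t\in V$. Let $S(V,O)$ be the closure of $O\cap\bigcup_{t\in V}B^*(t)$. This set is compact.

*Step 1.* Let $(V,O)$ be a box, $t\in V$, $F\subset X$ finite and $\varepsilon>0$. We claim that there are a box $(V',O')$ with $t\in V'\subset V$ and $O'\subset O$, and an ordinal $\beta<\omega_1$, such that $S'=S(V',O')$ satisfies
$$\operatorname{osc}(z,S')\leqslant\varepsilon\quad(z\in F),\qquad|\mu|([\beta,\omega_1))\leqslant\varepsilon\quad(\mu\in S'). \tag{4.1}$$

By Lemma 1.1(iv), $B^*(t)\cap O$ contains a point $\phi$ of weak\*-to-norm continuity of $B^*(t)$. Choose open neighborhoods $O\supset O_1\supset O_2\supset\cdots$ of $\phi$ with $B^*(t)\cap\bigcap_k\overline{O_k}=\{\phi\}$. By Lemma 2.1, there are neighborhoods $V\supset V_1\supset V_2\supset\cdots$ of $t$, with diameters tending to $0$, such that each $(V_k,O_k)$ is a box.

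If $\mu$ lies in every $S(V_k,O_k)$, then $\langle\mu,z\rangle\leqslant\sup_{V_k}\xi(\cdot,z)$ for all $k$ and $z$. Hence $\mu\in B^*(t)$, and so $\mu=\phi$. Thus the sets $S(V_k,O_k)$ decrease to $\{\phi\}$. By Lemma 4.2, the box $(V_k,O_k)$ satisfies (4.1) for large $k$.

*Step 2.* For each $\beta<\omega_1$, fix a dense sequence $E_\beta$ in the separable subspace $C_0([0,\beta))$ of $X$. Two functionals that agree on $E_\beta$ agree, as measures, on $[0,\beta)$.

Let $(V,O)$ be a box. We construct a tree of height $\omega$. Each vertex $v$ carries a box $(V_v,O_v)$, an ordinal $\beta_v$, and a continuous function $\lambda_v:V\to[0,1]$ whose closed support in $V$ lies in $V_v$. The root carries $(V,O)$, the ordinal $0$ and the function $1$.

Let $v$ have level $n$. Apply Step 1 to $(V_v,O_v)$ at each point of $V_v$. Take $\varepsilon=1/(n+1)$, and let $F$ consist of the first $n+1$ terms of $E_{\beta_u}$, for $u=v$ and for all predecessors $u$ of $v$. The resulting boxes and ordinals belong to the children of $v$. Their functions are obtained by multiplying $\lambda_v$ by a locally finite partition of unity on $V_v$ subordinate to the new open sets. The functions of each level then form a locally finite partition of unity on $V$.

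Put $S_v=S(V_v,O_v)$. Along an infinite path $(v_n)$, the compact sets $S_{v_n}$ decrease. By (4.1), any two points of their intersection are supported in $[0,\sup_n\beta_{v_n})$ and agree on every $E_{\beta_{v_n}}$. So they coincide. Consequently,
$$\operatorname{osc}(z,S_{v_n})\to0,\quad\forall z\in X. \tag{4.2}$$

*Step 3.* For $t\in V$ and $z\in X$, define
$$h_n(t,z)=\sum_{v\text{ of level }n}\lambda_v(t)\max_{\mu\in S_v}\langle\mu,z\rangle.$$
These functions are continuous in $t$ and sublinear in $z$. They decrease with $n$ to a finite limit $h$.

Fix $t$, $z$ and $\varepsilon>0$. The vertices with $\lambda_v(t)>0$ and $\operatorname{osc}(z,S_v)>\varepsilon$ form a finitely branching tree, which by (4.2) has no infinite path. By König's lemma it is finite. Hence $h_n(t,z)+h_n(t,-z)\leqslant\varepsilon$ for large $n$.

It follows that $h(t,\cdot)$ is sublinear and odd, hence linear. Both $h(\cdot,z)$ and $-h(\cdot,z)=h(\cdot,-z)$ are upper semi-continuous, so $h(\cdot,z)$ is continuous. If $\lambda_v(t)>0$, then $S_v$ meets $B^*(t)$. Therefore
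$$\min_{\mu\in S(V,O)}\langle\mu,z\rangle\leqslant-h_n(t,-z)\leqslant\xi(t,z).$$
Letting $n\to\infty$, we see that $s(t)=h(t,\cdot)$ is a normalized linear scalarization over $V$, and that $\langle s(t),z\rangle\geqslant\min_{S(V,O)}\langle\cdot,z\rangle$.

*Step 4.* Fix $t_0$, $z_0$ and $\varepsilon>0$, and put $O=\{\mu:\langle\mu,z_0\rangle>\xi(t_0,z_0)-\varepsilon\}$. By Lemma 2.1, $(V,O)$ is a box for some neighborhood $V$ of $t_0$. Step 3 gives a normalized linear scalarization $s$ over $V$ with $\langle s(t_0),z_0\rangle\geqslant\xi(t_0,z_0)-\varepsilon$.

Every other point of $T$ lies in an open set $V'$ such that $t_0\notin V'$ and $(V',X^*)$ is a box. A partition of unity joins the corresponding local scalarizations into a global one, without changing the value at $t_0$. ∎

COROLLARY 4.1. *Consider the statement: every Banach space $X$ of density $\aleph_1$ carries a continuous structure $C:X\to2^X$ without linear scalarization. It is false under ♦ and true under PFA. Hence, if PFA is consistent with ZFC, the statement is independent of ZFC.*

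*Proof.* The first assertion is Theorem 4.1. The second follows from Lemma 1.1(v), Remark 3.1 and Theorem 3.1. ∎

## 5. Conclusions

We asked whether a continuous variable domination structure can be scalarized by linear functionals that vary continuously. Among WLD spaces this is always possible exactly when the space is separable. In a nonseparable Hilbert space there are structures with a continuous nonlinear scalarization function and no continuous linear one. For general spaces of density $\aleph_1$, the answer depends on the axioms of set theory. We do not know whether it is consistent that every nonseparable Banach space, of any density, carries a structure without linear scalarization.

## References

1. Chen, G.Y. and Yang, X.Q. (2002), Characterizations of variable domination structures via nonlinear scalarization, *Journal of Optimization Theory and Applications*, 112, 97–110.
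2. Chen, G.Y., Yang, X.Q. and Yu, H. (2005), A nonlinear scalarization function and generalized quasi-vector equilibrium problems, *Journal of Global Optimization*, 32, 451–466.
3. Corson, H.H. and Lindenstrauss, J. (1966), Continuous selections with nonmetrizable range, *Transactions of the American Mathematical Society*, 121, 492–504.
4. Dugundji, J. (1951), An extension of Tietze's theorem, *Pacific Journal of Mathematics*, 1, 353–367.
5. Eichfelder, G. (2014), *Variable Ordering Structures in Vector Optimization*, Springer, Berlin.
6. Gerth, C. and Weidner, P. (1990), Nonconvex separation theorems and some applications in vector optimization, *Journal of Optimization Theory and Applications*, 67, 297–320.
7. Hájek, P., Montesinos Santalucía, V., Vanderwerff, J. and Zizler, V. (2008), *Biorthogonal Systems in Banach Spaces*, Springer, New York.
8. Linke, Yu.È. (1991), Sublinear operators without subdifferentials, *Sibirskii Matematicheskii Zhurnal*, 32.
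9. Mägerl, G. (1978), Metrizability of compact sets and continuous selections, *Proceedings of the American Mathematical Society*, 72, 607–612.
10. Michael, E. (1956), Continuous selections I, *Annals of Mathematics*, 63, 361–382.
11. Michael, E. (1959), Convex structures and continuous selections, *Canadian Journal of Mathematics*, 11, 556–575.
12. Namioka, I. and Phelps, R.R. (1975), Banach spaces which are Asplund spaces, *Duke Mathematical Journal*, 42, 735–750.
13. Ostaszewski, A.J. (1976), On countably compact, perfectly normal spaces, *Journal of the London Mathematical Society*, 14, 505–516.
14. Rosenthal, H.P. (1969), On quasi-complemented subspaces of Banach spaces, with an appendix on compactness of operators from $L^p(\mu)$ to $L^r(\nu)$, *Journal of Functional Analysis*, 4, 176–214.
15. Scheepers, M. (1995), A direct proof of a theorem of Telgársky, *Proceedings of the American Mathematical Society*, 123, 3483–3485.
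16. Todorcevic, S. (2006), Biorthogonal systems and quotient spaces via Baire category methods, *Mathematische Annalen*, 335, 687–715.
17. Toruńczyk, H. (1981), Characterizing Hilbert space topology, *Fundamenta Mathematicae*, 111, 247–262.
18. Yu, P.L. (1985), *Multiple-Criteria Decision Making: Concepts, Techniques, and Extensions*, Plenum Press, New York.
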